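# Optimal Linear Boosting of a Pair of Classifiers in $o(n^2)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting builds one classifier out of several. For two classifiers, the best linear combination on a training set corresponds to a line that minimizes the weight of the misclassified points among $n$ labelled points in the plane. Boyarshinov and Magdon-Ismail find such a line in $O(mn\log n)$ time, where $m$ is the size of the smaller class. The best known bound in terms of $n$ alone is $O(n^2)$. We give an exact algorithm with expected running time $O(n^2(\log\log n)^{11}/\log n)$ on every input whose numbers have $O(\log n)$ bits. If the weights are arbitrary positive reals, the time is $O(n^2/(\log n)^{1-\varepsilon})$. For $d$ classifiers we improve the $O(n^d)$ bound by a factor of nearly $(\log n)^{d-1}$. The main tool finds the signs of polynomially many polynomials in almost $\log n$ variables in little more time than it takes to read the variables.

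## 1 Introduction

A standard way to strengthen classification functions $g_1,\dots,g_d$ is to predict with the sign of a combination $v_0+v_1g_1+\dots+v_dg_d$. If each training example $\mathbf z_i$ is mapped to $\mathbf x_i=(g_1(\mathbf z_i),\dots,g_d(\mathbf z_i))$, then choosing the combination amounts to choosing an oriented hyperplane in $\mathbb R^d$. Boyarshinov and Magdon-Ismail [3] used this correspondence to boost a pair of classifiers optimally, and we adopt their terminology.

**Optimal Linear Separation.** The input consists of $n$ points $\mathbf x_i\in\mathbb R^d$ with labels $y_i\in\{-1,+1\}$ and weights $w_i>0$. The smaller class has $m$ points. The hyperplane $\theta=(\mathbf v,v_0)$ misclassifies $\mathbf x_i$ if $y_i(\mathbf v^T\mathbf x_i+v_0)\le0$.

**Definition 1.1** *A* separator set *is a set of points whose deletion makes the two classes strictly separable. It is* optimal *if its weight is minimum. An* optimal fat separator *is a maximum margin separator of the points outside an optimal separator set.*

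Such a hyperplane has minimum weighted error. If only one class survives the deletion, we accept any hyperplane that classifies that class correctly. The main theorem of [3] constructs an optimal fat separator in the plane in $O(mn\log n)$ time.

We work on a RAM with $\Theta(\log n)$-bit words and the usual arithmetic, shift and Boolean operations. An integer is *short* if it has $O(\log n)$ bits, and a rational is short if its numerator and denominator are. When weights are real, we also allow unit-cost arithmetic and comparisons on reals, but no rounding. The dimension $d\ge2$ is a constant, and $n$ is taken to be sufficiently large.

**Our Contribution.** We go below quadratic time in the plane.

**Theorem 1.2** *Given $n$ points in $\mathbb R^2$ with short rational coordinates, an optimal fat separator can be constructed in expected time*

*(i) $O\big(\min\{mn,\ n^2(\log\log n)^{11}/\log n\}\big)$, if the weights are short integers;*

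*(ii) $O\big(\min\{mn,\ n^2/(\log n)^{1-\varepsilon}\}\big)$ for any fixed $\varepsilon>0$, if the weights are arbitrary positive reals.*

The output is always exactly optimal. The expectation is over the algorithm's own random choices, and neither a data distribution nor general position is assumed. The term $mn$ is an easy consequence of [3] and radix sorting; the second term is the new one. The saving grows with the number of classifiers.

**Theorem 1.3** *For $n$ points in $\mathbb R^d$ with short rational coordinates, an optimal fat separator can be constructed in expected time $O\big(n^d(\log\log n)^{5d+1}/(\log n)^{d-1}\big)$ for short integer weights, and $O\big(n^d/(\log n)^{d-1-\varepsilon}\big)$ for real weights.*

To our knowledge these are the first $o(n^d)$ bounds for the problem, even with unit weights.

Standard methods split the problem into instances of fewer than $\log n$ points each. These cannot simply be looked up in a table. Each has almost $\log^2n$ bits, and rounding the coordinates may change the answer. Instead, we guess the leading bits of all the orientation determinants of an instance. A few linear combinations of the determinants, scaled according to the guess, expose some of its errors, and these suffice to halve our bound on the number of errors. The linear combinations are long, but they can be evaluated by table lookup modulo small primes.

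**Paper Outline.** After reviewing earlier work, we treat integer weights in Section 2 and real weights in Section 3. Section 4 discusses what remains open.

### Related Work.

Traversing the dual arrangement solves the problem in $O(n^d)$ time; see Houle [15] and Dobkin, Eppstein and Mitchell [8]. This is still the best exact bound reported by Munteanu, Omlor and Phillips [21], who prove that it is optimal for algorithms restricted to sidedness queries. Our tests lie outside that model. Faster algorithms exist when few points are misclassified [5], or when an additive error is allowed [19].

The dual planar problem, finding a deepest point among $n$ halfplanes, is 3SUM-hard [13]. The 3SUM hypothesis has been refuted [1], but Fischer [11] shows that an $O(n^{2-\varepsilon})$ algorithm for this problem would refute the $k$-AP hypothesis for every $k\ge4$. A polynomial saving is therefore not expected.

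Logarithmic savings are known for some other 3SUM-hard geometric problems, whose inputs consist of a few non-crossing families or lie on a few curves [6, 2]. Closest in outline to our method is the work of Cardinal et al. [4]. They cut an arrangement into tiny pieces and tabulate the possible pieces, to store an order type in $o(n^2)$ bits. Their construction takes quadratic time. Our task is to recognize a piece without examining all of its vertices.

We borrow several further ideas. Evaluating polynomials from tables modulo small primes is due to Kedlaya and Umans [17]. Isolating an entry of a vector by sampling, and reading its index from a ratio of two sums, is familiar from data streams [12]. Our perturbation is a variant of that of Emiris and Canny [10], and Section 3 uses the inference argument of Kane, Lovett and Moran [16]. We use the following four results without proof.

**Fact 1.4 ([22])** *Any $N\ge2$ polynomials of constant degree in $\nu$ variables, with $b$-bit integer coefficients, realize $N^{O(\nu)}$ sign vectors on $\mathbb R^\nu$. These can be listed with $N^{O(\nu)}b^{O(1)}$ bit operations.*

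**Fact 1.5 ([7, 9], [20, Section 6.5])** *Let $T$ be a $d$-simplex and $H$ a set of $n$ hyperplanes. Suppose that no point of $T$ lies on $d+1$ of these hyperplanes and the facet hyperplanes of $T$. Sample each member of $H$ with probability $p\in[2/n,1/2]$. The bottom-vertex triangulation of the sampled arrangement inside $T$ is a simplicial complex on the vertices of that arrangement. It can be built in expected time $O((np)^d)$ using predicates of constant degree. For every $k\ge0$, the expected number of its $d$-simplices whose interior is crossed by at least $k$ members of $H$ is $O\big(e^{-\Omega(pk)}(np)^d\big)$.*

**Fact 1.6 ([14])** *In fixed dimension, the closest points of the convex hulls of two separable point sets, and hence their maximum margin separator, can be found in expected linear time.*

**Fact 1.7 ([18])** *For every $\varepsilon>0$ there is an integer $\kappa$ such that a $k\times k$ matrix can be multiplied by a $k\times k^\kappa$ matrix with $O(k^{\kappa+1+\varepsilon})$ arithmetic operations.*

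## 2 Optimal Fat Separators for Integer Weights

This section proves the bounds for short integer weights. Throughout,
$$L=\lceil\log_2n\rceil,\qquad \lambda=\lceil\log_2L\rceil .$$

Let $\mathbf a_i\in\mathbb Z^{d+1}$ be a positive multiple of $y_i(\mathbf x_i,1)$ with short entries. Then $\theta$ classifies $\mathbf x_i$ correctly *iff* $\langle\mathbf a_i,\theta\rangle>0$. We treat the $2^{d+1}$ orthants for $\theta$ separately and keep the best result. After rescaling $\theta$ and negating some coordinates of $\theta$ and of all the $\mathbf a_i$, we may assume that $\theta$ ranges over the simplex
$$T=\Big\{\theta\in\mathbb R^{d+1}:\ \theta\ge0,\ \textstyle\sum_j\theta_j=1\Big\}.$$
We first remove degeneracies without changing the optimum.

**Lemma 2.1** *In linear time one can compute short integer vectors $\mathbf b_1,\dots,\mathbf b_n$ such that:*

*(i) any $d+1$ vectors chosen among the $\mathbf b_i$ and the coordinate vectors are linearly independent;*

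*(ii) for each index set $I$, some $\theta\in T$ has $\langle\mathbf a_i,\theta\rangle>0$ for all $i\in I$ iff some $\theta\in T$ has $\langle\mathbf b_i,\theta\rangle\ge0$ for all $i\in I$.*

**Proof:** For nonempty $I$, the number $\max_{\theta\in T}\min_{i\in I}\langle\mathbf a_i,\theta\rangle$ is the value of a linear program with $O(1)$ variables and short coefficients. By Cramer's rule, if it is positive then it is at least $n^{-C}$, for a constant $C$.

Let $\mathbf u_i=(1,i,\dots,i^d)$. Every square minor of the matrix with rows $\mathbf u_i$ is a generalized Vandermonde determinant with distinct positive nodes, and so is nonzero. Choose a short integer $K$ exceeding both $n^{C+d}$ and the absolute values of these minors. Put $\mathbf b_i=K\mathbf a_i-\mathbf u_i$.

All square minors of the matrix with rows $\mathbf b_i$ are nonzero modulo $K$, which gives (i). Part (ii) follows because $1\le\langle\mathbf u_i,\theta\rangle\le n^d$ on $T$. ■

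It therefore suffices to minimize
$$\mathcal E(\theta)=\sum_{i:\ \langle\mathbf b_i,\theta\rangle<0}w_i$$
over $T$. The points counted at a minimizer, in the best orthant, form an optimal separator set.

Our main tool is the next theorem, which is proved in Section 2.1.

**Theorem 2.2 (Sign Location)** *For every constant $c$ there is a constant $\gamma>0$ with the following property. Let $f_1,\dots,f_M$ be integer polynomials in $\nu\le\gamma L/\lambda^4$ variables, with $M\le L^c$, degrees at most $c$, and coefficients of absolute value at most $n^c$. In expected time $O(n^{1/4})$ one can build a list of sign vectors and a data structure. Given any $\mathbf x\in\mathbb Z^\nu$ with $\|\mathbf x\|_\infty\le n^c$, the structure finds a position of $(\operatorname{sign}f_j(\mathbf x))_{j=1}^M$ in the list in time $O(L\lambda)$.*

**Theorem 2.3 (Optimal Separator Set)** *For short integer weights, an optimal separator set can be found in expected time $O(n^d\lambda^{5d+1}/L^{d-1})$.*

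**Proof:** Let $s=\lfloor\gamma'L/\lambda^4\rfloor$, where $\gamma'>0$ is a sufficiently small constant. A *small instance* consists of a closed $d$-simplex $\tau\subseteq T$, a list of $s$ of the vectors $\mathbf b_i$ with their weights, and a number $\beta$, such that
$$\mathcal E(\theta)=\beta+\sum_{\text{listed }i:\ \langle\mathbf b_i,\theta\rangle<0}w_i\qquad(\theta\in\tau).\tag{1}$$
The simplex is given by $d+1$ short integer vectors, the inward facet normals of the cone that it spans. Shorter lists are padded with zero vectors of weight zero.

**Lemma 2.4** *In expected time $O((n\lambda/s)^ds)$, minimizing $\mathcal E$ over $T$ reduces to minimizing it over an expected $O((n\lambda/s)^d)$ small instances.*

**Proof:** Apply Fact 1.5 to the hyperplanes $\langle\mathbf b_i,\theta\rangle=0$ with $p=C\lambda/s$, for a large constant $C$. The vertices of the triangulation have short rational coordinates, so its facet normals can be chosen short.

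For each simplex $\tau$, list the hyperplanes that meet $\tau$. Such a hyperplane crosses the interior of $\tau$ or contains a vertex, and by Lemma 2.1(i) at most $d(d+1)$ contain a vertex. By Fact 1.5, the expected total length of the lists is $O((np)^d/p)$.

The simplices meeting a given hyperplane are connected through shared facets. We find one by scanning the subdivided edges of $T$, in expected time $O(np)$, and the rest by graph search. As $d\ge2$, all lists are built in expected time $O((np)^d/p)$.

An unlisted $\langle\mathbf b_i,\theta\rangle$ has constant sign on $\tau$, so (1) holds for some $\beta$. If $\mathcal E$ is known at one vertex of $\tau$, then (1) gives $\beta$ and the values at the other vertices, in time linear in the list. Thus one direct evaluation of $\mathcal E$ and a traversal of the triangulation give every $\beta$.

A simplex whose list has length $k>s$ is solved directly in $O(k^{d+1})$ time, by trying the candidates described in the next lemma. The expected cost of these simplices is
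$$O\Big((np)^d\sum_{k\ge s/2}k^{d+1}e^{-\Omega(pk)}\Big)=O((np)^d),$$
because $ps=C\lambda$, $s\le2^\lambda$, and $C$ is large. The remaining simplices are small instances. □

The *order type* of a small instance is the vector of signs of all $(d+1)\times(d+1)$ determinants formed from its $s+d+1$ vectors.

**Lemma 2.5** *The order type determines $O(s^d)$* candidate *points, each named by $d$ of the vectors and a sign, one of which minimizes $\mathcal E$ over $\tau$. It also determines the set of listed indices counted in (1) at each candidate.*

**Proof:** Let $\theta^*$ be a minimizer. Consider the polytope of points of $\tau$ that satisfy every listed inequality $\langle\mathbf b_i,\theta\rangle\ge0$ satisfied by $\theta^*$. Each vertex of this polytope is also a minimizer, and is orthogonal to $d$ linearly independent vectors of the instance.

For a $d$-tuple $I$ of vectors, define $\theta_I$ by $\langle\mathbf b,\theta_I\rangle=\det(I,\mathbf b)$. The vertex is a positive multiple of some $\pm\theta_I$. Such a vector has a positive multiple in $\tau$ exactly when its inner products with the facet normals are nonnegative and not all zero. These multiples are the candidates. Both this condition and the signs of $\langle\mathbf b_i,\pm\theta_I\rangle$ can be read from the order type. □

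We now use Theorem 2.2 twice. First apply it to the $O(s^{d+1})$ determinants, viewed as polynomials in $(d+1)(s+d+1)$ variables. This gives a list of $O(n^{1/4})$ order types, and we store the candidates of each.

Second, for each order type in the list, apply the theorem to the $O(s^{2d})$ linear forms
$$\sum_{i\in Q}w_i-\sum_{i\in Q'}w_i ,$$
where $Q,Q'$ are the index sets of two candidates and the variables are the $s$ weights. With each resulting sign vector we store a best candidate.

The constant $c$ in both applications does not depend on $\gamma'$, so $\gamma'$ can be chosen to meet the bound on the number of variables. All this preprocessing takes expected time $O(n)$.

Two queries now identify the best candidate of a small instance, and (1) gives its value in $O(s)$ further time. By Lemma 2.4 the total expected time is
$$O\big((n\lambda/s)^dL\lambda\big)=O(n^d\lambda^{5d+1}/L^{d-1}).\qquad■$$

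With Fact 1.6, this proves the first bound of Theorem 1.3 and the second term of Theorem 1.2(i).

For the term $mn$, recall that the algorithm of [3] sorts the points by direction about each point of the smaller class, and then spends linear time on that point. Distinct finite slopes differ by at least $n^{-C}$ for some integer constant $C$. We can therefore radix sort the short integers $\lfloor n^C\cdot\text{slope}\rfloor$ in linear time, placing vertical directions last. This gives $O(mn)$ time for any weights, and we run whichever algorithm has the smaller bound.

### 2.1 Finding Many Signs at Once

We now prove Theorem 2.2. The first step is to evaluate a few polynomials in time independent of how many terms they have.

**Lemma 2.6** *Consider lists of at most $L/\lambda$ integer polynomials in $\nu\le L/\lambda^2$ variables, with constant degrees and short coefficients. After $O(n^{1/5})$ time spent on shared tables, and $n^{o(1)}$ time per list, a whole list can be evaluated exactly at any short integer point in $O(L)$ time.*

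**Proof:** All values are short. Take $O(L/\lambda)$ primes, each of size $\Theta(L)$, whose product $P$ exceeds twice the largest possible absolute value. The residues of a number modulo all these primes occupy fields of $O(\lambda)$ bits, and hence $O(1)$ words.

Conversion in either direction takes $O(1)$ time. To obtain residues, cut the number into $O(1)$ blocks of at most $L/6$ bits. Look up the packed residues of each block, taken with its sign and place value, and add them. A few spare bits per field prevent overflow, and the sums need not be reduced. To recover a number, cut its packed residues into $O(1)$ blocks of whole fields, again of at most $L/6$ bits. Look up each block's contribution to the Chinese remainder formula, add, and reduce modulo $P$ into $(-P/2,P/2]$.

For each list and each prime, tabulate the map from the $\nu$ input fields to the packed residues of the outputs. An index has $O(\nu\lambda)=o(L)$ bits, so this takes $n^{o(1)}$ time.

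To evaluate the list, convert each input. This gives a matrix of fields with a row for each variable and a column for each prime. Transpose it, make one lookup per prime, transpose the results, and recover the outputs.

Both matrices can be padded to size $q\times q$, where $q=O(L/\lambda)$ is a power of two, and each row then occupies $O(1)$ words. Transposition by recursively exchanging off-diagonal blocks has $\log_2q$ stages, each using $O(1)$ masks and shifts per row. The total time is $O(q\log q)=O(L)$. ■

**Profiles.** Replace each $f_j$ by the two polynomials $2f_j+1$ and $2f_j-1$. Their signs determine the sign of $f_j$ at an integer point, where they never vanish. After repeating some polynomials, we may assume that $M$ is a power of two, and that $1\le|f_j(\mathbf x)|\le2^b$ at every query point, for an integer $b=O(L)$. Put
$$R=\log_2M+1,\qquad e_t=M/2^t,\qquad \delta_t=(256M^2)^{\,t-R-1}\qquad(0\le t\le R),$$
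and let $\mu=1+\log_2(1/\delta_0)=O(\lambda^2)$.

Let $G$ be the set of nonzero integers of absolute value at most $2^b$ that have at most $\mu$ significant bits. An element of $G$ is described by $O(\lambda^2)$ bits.

For a real point $\mathbf x$ with $1\le|f_j(\mathbf x)|\le2^b$ for all $j$, its *profile* $z\in G^M$ is obtained by rounding each $f_j(\mathbf x)$ toward zero to an element of $G$. At a query point the values are integers, so
$$|f_j(\mathbf x)-z_j|\le\delta_0|z_j|.\tag{2}$$
The profile is determined by the signs of the $2^{O(\lambda^2)}$ polynomials $f_j-g$, with $g\in G$. By Fact 1.4, the set $Z$ of all profiles has size $2^{O(\nu\lambda^2)}=n^{o(1)}$ and can be listed in $n^{o(1)}$ time.

For $z,h\in Z$ define
$$B_t(z,h)=\{j:|z_j-h_j|>\delta_t|h_j|\},\qquad Z_t(h)=\{z\in Z:|B_t(z,h)|\le e_t\}.$$
A query runs in rounds $t=0,\dots,R-1$. At the start of round $t$ it holds a guess $h\in Z$ such that the true profile lies in $Z_t(h)$. Fix $t$ and $h$, and call an index $j$ *prominent* for $z$ if
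$$|z_j-h_j|>\tfrac14\delta_{t+1}|h_j|=64M^2\delta_t|h_j|.$$
A set $J\subseteq\{1,\dots,M\}$ *exposes $j$ for $z$* if $J\cap B_t(z,h)=\{j\}$ and $j$ is prominent for $z$.

**Probes.** Let $c_j$ be the power of two with $2^b\le c_j|h_j|<2^{b+1}$; it is an integer. A set $J$ defines two polynomials with short integer coefficients,
$$S_J=\sum_{j\in J}c_j(f_j-h_j),\qquad S'_J=\sum_{j\in J}j\,c_j(f_j-h_j).$$
To *probe* $J$ at $\mathbf x$, let $j$ be the integer nearest to $S'_J(\mathbf x)/S_J(\mathbf x)$. If this is undefined or outside $\{1,\dots,M\}$, let $j=1$. Then evaluate and round $f_j(\mathbf x)$. The *report* is the pair $(j,z_j)$, where $z$ is the profile of $\mathbf x$.

**Lemma 2.7** *If $J$ exposes $j$ for the profile $z$ of a query point $\mathbf x$, then the probe reports the index $j$.*

**Proof:** Write $D_i=c_i(f_i(\mathbf x)-h_i)$. For $i\in J\setminus\{j\}$ we have $|z_i-h_i|\le\delta_t|h_i|$, and so $|z_i|\le2|h_i|$. By (2), $|f_i(\mathbf x)-h_i|\le3\delta_t|h_i|$, whence $|D_i|\le6\delta_t2^b$.

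For the prominent index, (2) gives
$$|f_j(\mathbf x)-h_j|\ge(1-\delta_0)|z_j-h_j|-\delta_0|h_j|\ge(32M^2-1)\delta_t|h_j|.$$
Consequently
$$|S_J(\mathbf x)|\ge(32M^2-1-6M)\delta_t2^b>12M^2\delta_t2^b,$$
whereas
$$|S'_J(\mathbf x)-jS_J(\mathbf x)|=\Big|\sum_{i\in J\setminus\{j\}}(i-j)D_i\Big|\le6M^2\delta_t2^b .$$
The ratio thus differs from $j$ by less than $1/2$. ■

Say that $z'\in Z_t(h)$ is *consistent* with a report $(j,g)$ from $J$ if $z'_j=g$ and $J$ exposes no index other than $j$ for $z'$. By Lemma 2.7, the true profile is consistent with every report.

**Lemma 2.8** *For each $t<R$ and $h\in Z$, one can find in expected time $n^{o(1)}$ a family of $k=O(\nu\lambda^2)$ sets with the following property. If $z,z'\in Z_t(h)$ are consistent with the same $k$ reports from these sets, then $z\in Z_{t+1}(z')$.*

**Proof:** Take $z,z'\in Z_t(h)$ with $z\notin Z_{t+1}(z')$. Put
$$D=B_{t+1}(z,z'),\qquad B=B_t(z,h)\cup B_t(z',h),$$
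so that $|D|>e_t/2$ and $|B|\le2e_t$.

Every $j\in D$ is prominent for $z$ or for $z'$. Otherwise we would have $|z'_j|\ge|h_j|/2$ and
$$|z_j-z'_j|\le\tfrac12\delta_{t+1}|h_j|\le\delta_{t+1}|z'_j|,$$
contrary to $j\in D$. In particular, $D\subseteq B$.

Say that $J$ *splits* the pair if $J\cap B=\{j\}$ for some $j\in D$. Then $J$ exposes $j$ for one of the two profiles, so a report consistent with both must have index $j$. As $z_j\ne z'_j$, no such report exists.

Form $J$ by including each index independently with probability $1/(4e_t)$; note that $e_t\ge1$. It splits the pair with probability at least
$$|D|\cdot\frac1{4e_t}\Big(1-\frac{|B|}{4e_t}\Big)\ge\frac1{16}.$$
Draw $k=\lceil32\ln|Z|\rceil+16$ such sets independently. The probability that some pair is split by none of them is at most $|Z|^2e^{-k/16}\le1/e$. We check all pairs in $n^{o(1)}$ time and draw again if necessary. ■

**Proof: (Theorem 2.2.)** List $Z$, together with the sign vector of each profile. For every $(t,h)$, find the sets of Lemma 2.8. Here $k=O(\gamma L/\lambda^2)$. Build three kinds of tables.

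1. For every $(t,h)$, apply Lemma 2.6 to the $2k$ polynomials $S_J,S'_J$.
2. For each of the $M^k=n^{o(1)}$ tuples $(j_1,\dots,j_k)$, apply Lemma 2.6 to $f_{j_1},\dots,f_{j_k}$.
3. For every $(t,h)$ and every possible string of $k$ reports, store a member of $Z_t(h)$ consistent with them, if one exists.

A string of reports has $O(k\lambda^2)=O(\gamma L)$ bits, where the implied constant depends only on $c$. Each entry of the third table is found by scanning $Z$. For small enough $\gamma$, the preprocessing therefore takes expected time $O(n^{1/4})$.

A query starts with any $h\in Z$, which is valid because $Z_0(h)=Z$. In round $t$, the first table and $k$ divisions give the reported indices. The second table and $k$ roundings give the reported values. The third table then gives a consistent $z'$, which exists because the true profile $z$ is consistent. By Lemma 2.8, $z\in Z_{t+1}(z')$, so $z'$ serves as the next guess.

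A rounding takes $O(\lambda)$ time by binary search for the leading bit. Each round thus takes $O(L)$ time, and there are $R=O(\lambda)$ rounds.

At the end $e_R<1$ and $\delta_R<1$, so $|z_j-h_j|<|h_j|$ for every $j$. Hence $h_j$, $z_j$ and $f_j(\mathbf x)$ have the same sign, and we return the position of $h$. ■

## 3 Arbitrary Real Weights

Integer weights were needed only in the second application of Theorem 2.2. Elsewhere, weights are only added, subtracted and compared. We may therefore still construct the small instances and group them by order type.

Within a group, the index sets of the candidates form a common set $V\subseteq\{0,1\}^s$ of $O(s^d)$ vectors. An instance with weight vector $\mathbf w\in\mathbb R^s$ must minimize $\langle\mathbf u,\mathbf w\rangle$ over $\mathbf u\in V$.

**Theorem 3.1** *For any fixed $\varepsilon>0$, a collection of $N$ small instances with known order types and real weights can be solved in expected time $O(Ns^{1+\varepsilon}+n)$.*

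We need one preliminary result. Fix $\mathbf w$ and order $V$ by $\langle\mathbf u,\mathbf w\rangle$, breaking ties lexicographically. A nonempty subset with sorted elements $\mathbf u_1,\dots,\mathbf u_r$ *dominates* $\mathbf u$ if $\mathbf u-\mathbf u_1$ is a nonnegative combination of the differences $\mathbf u_{i+1}-\mathbf u_i$. In that case $\langle\mathbf u,\mathbf w\rangle\ge\langle\mathbf u_1,\mathbf w\rangle$.

A set dominates its own elements, and enlarging it preserves domination. Moreover, domination depends on $\mathbf w$ only through the sorted order of the subset. The next lemma is the argument of [16], specialized to minimization.

**Lemma 3.2** *There is $k=O(s\log s)$ such that, for every $\mathbf w$ and every nonempty $V'\subseteq V$, a sample of $k$ independent uniform elements of $V'$ dominates at least half of $V'$ in expectation.*

**Proof:** Choose $r=O(s\log s)$ with $2^{r-1}>(2r+1)^s$. We claim that in any sequence of $r$ elements of $V$, some term is dominated by the others. This is clear if a term is repeated.

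Otherwise, sort the terms and put $\mathbf d_i=\mathbf u_{i+1}-\mathbf u_i$. The subset sums of the $\mathbf d_i$ lie in $\{-r,\dots,r\}^s$, so two of them coincide. Hence $\sum_i\eta_i\mathbf d_i=0$ for some $\eta_i\in\{-1,0,1\}$, not all zero. Let $q$ be the last index with $\eta_q\ne0$. By negating if necessary, assume $\eta_q=-1$. Then
$$\mathbf u_{q+1}-\mathbf u_1=\sum_{i<q}(1+\eta_i)\mathbf d_i,$$
so $\mathbf u_1,\dots,\mathbf u_q$ dominate $\mathbf u_{q+1}$. This proves the claim.

It follows that among any $2r$ terms, fewer than $r$ fail to be dominated by the rest. By symmetry, the last of $2r$ independent uniform draws is dominated by the earlier ones with probability at least $1/2$. Take $k=2r-1$. ■

**Proof: (Theorem 3.1.)** Each instance starts with $V'=V$. In a round, it samples $k$ elements of $V'$, evaluates and sorts them, and records the best value seen so far. It then deletes the dominated elements from $V'$. No deleted element is better than the recorded one.

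After $\lceil\log_2|V|\rceil=O(\lambda)$ rounds, the expected size of $V'$ is at most one by Lemma 3.2. We evaluate the remaining elements directly, in $O(s)$ time each.

To run the rounds quickly, we process instances in *batches*. A batch consists of the instances that have the same order type and have produced the same sorted orders so far. Its members share $V'$, and we draw one fresh sample for all of them. Each instance still receives a uniform sample, so the analysis above applies. The number of batches is at most
$$O(n^{1/4})\,(k!)^{O(\lambda)}=n^{1/4}\,2^{O(s\lambda^3)}=n^{1/4+o(1)}.$$
The dominated elements are found once per batch, by linear programming, in $L^{O(1)}$ time.

Evaluating the sample for a batch is a matrix product. The first factor is the $k\times s$ matrix of sampled vectors, and the columns of the second are the weight vectors of the batch. Pad the inner dimension to $k$, and the number of columns to a multiple of $k^\kappa$. By Fact 1.7, applied with $\varepsilon/2$, the cost is $O(k^{1+\varepsilon/2})$ per instance plus $L^{O(1)}$ per batch.

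Sorting costs $O(k\log k)$ per instance. A sorted order is described by $o(L)$ bits, so the new batches can be formed by bucketing. Summing over the rounds gives $O(Ns^{1+\varepsilon}+n)$. ■

By Lemma 2.4, the expected value of $N$ is $O((n\lambda^5/L)^d)$. Each instance costs $O(L\lambda)$ for its order type and $O(s^{1+\varepsilon})$ for its weights. After adjusting $\varepsilon$, the total is $O(n^d/L^{d-1-\varepsilon})$. Together with Fact 1.6 and the $O(mn)$ bound of Section 2, this completes the proofs of Theorems 1.2 and 1.3.

## 4 Discussion

We have shown that a pair of classifiers with $O(\log n)$-bit outputs can be boosted optimally in $o(n^2)$ expected time, for every training set and every weight function. For classes of comparable size, the bound improves on [3] by nearly $\log^2n$ and on traversal of the arrangement by nearly $\log n$. The gain is asymptotic: the tables and the powers of $\log\log n$ make the algorithm unattractive at practical sizes.

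The bound on the precision of the coordinates is essential to our proof. It limits the number of profiles, and it permits evaluation modulo small primes. We do not obtain $o(n^2)$ time for arbitrary real coordinates. Nor have we treated the two extensions in [3], namely the leave-one-out error and maximizing the margin over all optimal separator sets.

Two further questions suggest themselves. The first is whether $o(mn)$ time is possible with general weights when $m$ is a small power of $n$. The second is whether a further logarithmic factor can be saved in the plane. Our algorithm solves a small instance in about the time needed to read it, so such a saving would require larger instances or a more compact way to present them.
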